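# The Exact Price of Anarchy of Strategic Hiring under Algorithmic Monoculture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hiring game of Baek, Bastani and Chen, in which $N$ firms see a common algorithmic score and each interviews at most a fraction $c$ of the applicants. They proved that, for a fixed score distribution, the *Price of Anarchy* tends to 1 as $c\to0$ or $N\to\infty$. We determine the worst-case Price of Anarchy exactly, for every $N$ and $c$, under both correlated and independent interview outcomes. The upper bound holds for all coarse correlated equilibria, and the matching lower bound holds even for the best one. Under correlated outcomes the value is $1-1/N+\min\{1,1/(Nc)\}$. Under independent outcomes it stays bounded away from 1 as $N$ grows, and tends to $2-1/e$ when $c=1/2$. For a fixed distribution, we give a necessary and sufficient condition on a sequence of markets for the Price of Anarchy to tend to 1. We also find the rate of convergence in $N$, with its leading constant: the loss is of order $1/N^2$ under correlated outcomes and $1/N$ under independent outcomes.

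## 1 Introduction

Employers who buy screening software from the same vendor receive the same assessment of each applicant. This is an instance of *algorithmic monoculture* (Kleinberg and Raghavan, 2021), and one of its costs is congestion. If every employer pursues the applicants that the software ranks highest, many interviews go to people who will accept a job elsewhere, while other qualified applicants are never seen.

Baek, Bastani and Chen (2025) ask how much of this cost disappears when firms anticipate one another. In their model, an applicant's score is the probability of passing an interview, and each of $N$ firms chooses a fraction $c$ of the pool to interview. An applicant's outcomes at different firms are either perfectly correlated or independent. Social welfare is the mass of applicants hired. They compare naive selection of the top scores, Nash equilibrium (NE), and centralized selection. Their efficiency theorem (Theorem 4.5) says that the *Price of Anarchy (PoA)*, the ratio of centralized to equilibrium welfare, tends to 1 in two limits: $c\to0$ with $N$ fixed, and $N\to\infty$ with $c$ fixed.

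That theorem holds the score distribution fixed and gives no bound for any particular market. It also leaves out markets with many small firms, where $N$ grows and $c$ shrinks together. This paper determines how inefficient equilibrium can be at every $N$ and $c$, and exactly when the inefficiency vanishes.

### 1.1 Summary of Results

**Exact Price of Anarchy.** Our main result, Theorem 3.1, is a formula for the supremum of the PoA over score distributions, for all $N$ and $c$ and both decision schemes. The supremum is the same for the best NE, the worst NE and the worst coarse correlated equilibrium. It equals the classical equal-sharing bound $2-1/N$ when $Nc\le1$, and is strictly smaller when $Nc>1$. In the latter range the two schemes differ. With 100 firms and $c=0.2$, it is $1.04$ under correlated outcomes and about $1.88$ under independent outcomes.

**All efficient regimes.** Fix a distribution, and let $h$ be the mass of applicants with score at least $1/2$. Theorem 4.1 shows that the PoA tends to 1 along a sequence of markets if and only if
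$$\min\left\{(Nc-h)_+,\ \frac{1-c}{Nc}\right\}\to0 .$$
Both limits of Baek et al. are special cases, and we extend both to coarse correlated equilibria.

**Rates of convergence.** Theorem 4.2 gives the leading term of $\mathrm{PoA}-1$ as $N\to\infty$. Under independent outcomes it is $\varphi_0\,(\pi^2/(6c)-1)/N$, where $\varphi_0$ is the score density at zero. Under correlated outcomes it is an explicit multiple of $1/N^2$.

**Extension: naive selection.** Over all distributions, the ratio of equilibrium to naive welfare has infimum 1 and supremum $\min\{N,1/c\}$ (Proposition 5.1).

### 1.2 Implications

**Limits of congestion information.** In our worst-case markets, every equilibrium is inefficient, even when firms know each other's choices. A platform that reveals congestion can help firms reach an equilibrium, but this alone cannot remove the loss.

**Value of learning.** The welfare guarantee requires only that firms have small regret, and play need not converge. We do not bound the time needed to achieve small regret.

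### 1.3 Related Work

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) and Peng and Garg (2024) compare shared and independent evaluations of applicants. Kleinberg, Sinanaj and Tardos (2026) prove an asymptotically tight PoA bound of 2 in a different game, where firms choose a source of rankings and then hire in sequence. The closest work to ours is Baek et al. (2025). We take from them the model, the threshold description of equilibria, and the construction of equal-utility equilibria by cyclic assignment.

**Equal-sharing games.** The hiring game is a continuum version of a valid utility game, for which Vetta (2002) proved a bound of 2. The payoff under independent outcomes also appears in the project game of Kleinberg and Oren (2011). The constant $2-1/N$ is known for equal-sharing covering and search games (Gairing, 2009; Marden and Wierman, 2013; Nakajima, 2026), and we claim no novelty for it. Our two-score example follows the usual lower bound for such games, in which one valuable resource attracts every player.

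Marden and Roughgarden (2014) and Paccagnan and Marden (2018) give efficiency bounds for arbitrary action sets. Such bounds cannot depend on the fraction $c$ of resources that a player may select, and this dependence is what we determine. De Jong et al. (2018) study a related cost-minimization game in which every player selects any $k$ resources. As in the smoothness framework of Roughgarden (2015), we sum deviation inequalities over players. Our deviation is a single set, shared by all firms and chosen from the equilibrium itself.

**Efficiency in limiting regimes.** Colini-Baldeschi et al. (2020) study the PoA of a fixed routing network in light and heavy traffic, with rates. Section 4 asks the corresponding questions for hiring.

## 2 Model

There are $N\ge2$ firms and a unit mass of applicants. The score $S$ has distribution $\mathcal D$ on $[0,1]$, with a positive density $\varphi$. We write $\mathbb E[X;T]$ for the expectation of $X$ restricted to $S\in T$, and $z_+=\max\{z,0\}$.

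**Firm strategies.** Firm $i$ interviews a set $A_i$, which is a finite union of intervals with $\mathcal D(A_i)\le c$. We take $c\in(0,1)$, since the case $c=1$ is trivial. The *load* $M(s)$ is the number of firms that interview score $s$.

**Interview and hiring process.** Under the decision scheme $\theta$, an applicant with score $s$ and $n\ge1$ interviews is hired with probability
$$w_n(s)=\begin{cases}s,&\theta=\mathrm{CORR},\\ 1-(1-s)^n,&\theta=\mathrm{INDEP}.\end{cases}$$
Set $w_0=0$. **For non-integer $k$, we define $w_k(s)$ by linear interpolation in $k$.** Each interviewing firm makes the hire with probability $U_n(s)=w_n(s)/n$. We use three elementary facts.

- **(F1)** $w_k(s)$ is nondecreasing and concave in $k$, and $w_k(s)\le ks$. Hence $U_n(s)$ is nonincreasing in $n$.
- **(F2)** $w_k(s)$ is nondecreasing in $s$, and $w_k(s)/s$ is nonincreasing in $s$.
- **(F3)** Under INDEP, for integers $1\le k\le N$, $w_k=1-(1-w_N)^{k/N}$ is a convex function of $w_N$.

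**Utility and social welfare.** Firm $i$ has utility $u_i=\mathbb E[U_{M(S)}(S);A_i]$. Social welfare is $\mathrm{SW}=\sum_iu_i=\mathbb E[w_{M(S)}(S)]$.

**Solution concepts.** Let $\mathrm{SW}_{\max}$ be the supremum of welfare over all profiles, and $\mathrm{SW}_{\rm NE}$ the infimum over pure Nash equilibria. Let $\mathrm{SW}_{\rm naive}$ be the welfare when all firms interview the top mass $c$. The Price of Anarchy and the *Price of Naive Selection* are
$$\mathrm{PoA}=\mathrm{SW}_{\max}/\mathrm{SW}_{\rm NE},\qquad \mathrm{PoNS}=\mathrm{SW}_{\rm NE}/\mathrm{SW}_{\rm naive}.$$

We also consider a random profile $\sigma$, possibly correlated across firms, where the event $s\in A_i$ is jointly measurable in $s$ and the randomness. Its expected welfare is $\mathrm{SW}(\sigma)$, and its total regret is
$$\mathrm{Reg}(\sigma)=\sum_{i=1}^N\Big(\sup_{A}\mathbb E_\sigma u_i(A,A_{-i})-\mathbb E_\sigma u_i(A_i,A_{-i})\Big)_+ .$$
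It is a *coarse correlated equilibrium (CCE)* if $\mathrm{Reg}(\sigma)=0$. Every pure or mixed NE is a CCE.

## 3 Characterizing the Worst-Case Price of Anarchy

We first describe the worst markets through two examples, and then state the result in Theorem 3.1. The examples have atoms, which the proof replaces by positive densities.

**Two-score markets.** Let $N=10$ and $c=1/2$. Half of the applicants have score 1 and half have score $0.1$. If all firms interview the strong half, each interview yields $0.1$, so no firm gains by switching. Welfare is $1/2$.

A planner can instead give one interview to each strong applicant and nine to each weak applicant. This multiplies welfare by $1.1$ under CORR, and by $2-0.9^9\approx1.61$ under INDEP. The gap arises because repeated interviews help a weak applicant only when outcomes are independent.

**Three-score markets.** When $c$ is large, a small group with score 1 already wastes all the capacity that the planner could use on weak applicants. The ratio can then increase if the other interviewed applicants have lower scores, since this lowers equilibrium welfare.

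For example, take INDEP with $N=2$ and $c=0.98$. Place masses $0.02$, $0.94$ and $0.04$ at scores $0.18$, $0.2$ and $1$. Naive selection is an equilibrium, because $U_2(0.2)=0.18$. Moving the second interviews of the top group to the bottom group raises welfare by $1.73\%$. In the two-score market with the same $N$ and $c$, the gain is only $1.53\%$.

### 3.1 Formal Characterization

Define
$$\kappa=\min\left\{N,\frac{(N-1)c}{1-c}\right\},\qquad p=\frac{(1-c)\kappa}{N-1}\in(0,c],$$
$$R_\theta(N,c)=1+\max_{0\le y\le1}\ \frac{(1-c)\,w_\kappa(y/N)}{p+(c-p)\,y}.\tag{1}$$
In the examples, $p$ is the mass at score 1, and $y$ is the hiring probability of the middle group. The weak applicants have score $y/N$, and the planner gives them $\kappa$ interviews on average.

**Theorem 3.1.** *Fix $N\ge2$, $c\in(0,1)$ and $\theta\in\{\mathrm{CORR},\mathrm{INDEP}\}$.*

1. *For every distribution $\mathcal D$ and every random profile $\sigma$,*
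$$\mathrm{SW}_{\max}\le R_\theta(N,c)\,\big(\mathrm{SW}(\sigma)+\mathrm{Reg}(\sigma)\big).$$
2. *For every $\varepsilon>0$, there is a distribution with positive density under which every CCE $\sigma$ satisfies $\mathrm{SW}_{\max}\ge(R_\theta(N,c)-\varepsilon)\,\mathrm{SW}(\sigma)$.*

*In particular, $\sup_{\mathcal D}\mathrm{PoA}=R_\theta(N,c)$.*

The first part applies to repeated play by letting $\sigma$ be uniform over the profiles played. It then bounds average welfare in terms of average regret. The second part shows that equilibrium selection cannot improve the guarantee.

The proof of the upper bound has three steps. We first bound the firms' total payoff from interviewing an applicant in terms of that applicant's hiring probability. We then use duality to reduce an arbitrary market to one with three scores. Finally, we solve the three-score problem. All proofs are in Appendix A.

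### 3.2 Properties of the Bound

The maximum in (1) is attained at $y=1$, except under INDEP at large capacities.

**Proposition 3.2.** *Let $\omega_N=1-(1-1/N)^N$ and $c_N=\omega_N/\big((3-1/N)\omega_N-1\big)$.*

1. *Under either scheme, $R_\theta(N,c)\le2-1/N$, with equality if and only if $Nc\le1$.*
2. *For all $c$, $R_{\rm CORR}(N,c)=1-\frac1N+\min\{1,\frac1{Nc}\}$.*
3. *We have $c_N>1/2$, and for $c\le c_N$, $R_{\rm INDEP}(N,c)=1+\frac{1-c}{c}\,w_\kappa(1/N)$.*

As $N\to\infty$, $c_N$ tends to $(e-1)/(2e-3)\approx0.705$. Taking $y=1$ in (1) shows that, for every fixed $c$,
$$\liminf_{N\to\infty}R_{\rm INDEP}(N,c)\ \ge\ 1+\frac{1-c}{c}\Big(1-e^{-\min\{1,\,c/(1-c)\}}\Big)>1 .$$
For $c\le0.7$, the middle expression is the limit. Thus the convergence of the PoA as $N\to\infty$ is uniform over distributions under CORR, but not under INDEP. The convergence as $c\to0$ is uniform under neither. Table 1 gives some values.

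| | $c=0.1$ | $c=0.2$ | $c=0.5$ |
|---|---|---|---|
| $N=10$, CORR | 1.900 | 1.400 | 1.100 |
| $N=10$, INDEP | 1.900 | 1.841 | 1.613 |
| $N=100$, CORR | 1.090 | 1.040 | 1.010 |
| $N=100$, INDEP | 1.942 | 1.881 | 1.630 |

*Table 1: The worst-case Price of Anarchy $R_\theta(N,c)$.*

## 4 Social Welfare for a Fixed Distribution

The worst distribution in Theorem 3.1 depends on $N$ and $c$. We now hold $\mathcal D$ fixed, as Baek et al. do, and let $h=\Pr(S\ge1/2)$.

### 4.1 Efficient Regimes

**Theorem 4.1.** *Fix $\mathcal D$ and $\theta$, and let $(N_t,c_t)$ be any sequence of parameters.*

1. *For all $N$ and $c$, $\mathrm{PoA}\le\max\{1,Nc/h\}$. Moreover, $\mathrm{PoA}=1$ if and only if $Nc\le h$.*
2. *The PoA tends to 1 along the sequence if and only if $\min\{(N_tc_t-h)_+,\ (1-c_t)/(N_tc_t)\}\to0$.*
3. *If $\min\{N_tc_t,\ (1-c_t)/(N_tc_t)\}\to0$, then $\mathrm{SW}_{\max}/\mathrm{SW}(\sigma_t)\to1$ for every sequence of CCE $\sigma_t$.*

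Equilibrium is therefore nearly optimal in exactly three situations: almost nobody is interviewed twice, total capacity $Nc$ is large, or each firm can interview almost everyone. In particular, if $N\to\infty$ with $Nc$ fixed above $h$, the PoA stays bounded away from 1 for *every* distribution.

### 4.2 Rates of Convergence

**Theorem 4.2.** *Fix $\mathcal D$ and $c$, and suppose that $\varphi(s)\to\varphi_0\in(0,\infty)$ as $s\to0$.*

1. *Under CORR, let $\gamma>0$ be the unique solution of $\mathbb E\min\{1,S/\gamma\}=c$. Then*
$$\lim_{N\to\infty}N^2(\mathrm{PoA}-1)=\frac{\varphi_0\gamma^2}{2\,\mathbb E S}.$$
2. *Under INDEP,*
$$\lim_{N\to\infty}N(\mathrm{PoA}-1)=\varphi_0\Big(\frac{\pi^2}{6c}-1\Big).$$

In both cases the loss comes from applicants with scores of order $1/N$, whose mass is also of order $1/N$. A planner can hire such an applicant with probability of order $1/N$ under CORR, but with constant probability under INDEP.

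## 5 Extension: Price of Naive Selection

Baek et al. show that $\mathrm{PoNS}>1$, and that it tends to $N$ as $c\to0$. Under INDEP, they show that it tends to $1/c$ as $N\to\infty$. Our estimates give its extreme values at every $N$ and $c$.

**Proposition 5.1.** *For all $N$, $c$ and $\theta$, $\inf_{\mathcal D}\mathrm{PoNS}=1$ and $\sup_{\mathcal D}\mathrm{PoNS}=\min\{N,1/c\}$.*

The infimum is approached by the same distributions that approach the worst PoA. In those markets, strategic behavior recovers almost none of the welfare lost to congestion.

## 6 Conclusion and Discussion

We have determined the worst-case cost of decentralized hiring for every number of firms and every capacity, and identified all regimes in which this cost vanishes for a fixed distribution. We close with two limitations.

**Intermediate correlation.** We treat the two schemes of the original model. Lemma A.2 and fact (F3) use their specific form, and we do not claim that (1) holds for partially correlated outcomes.

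**Identical firms.** Our upper bound has all firms deviate to the same set, which uses equal capacities and the absence of applicant preferences. We leave open the exact PoA with unequal capacities or tiered firms.

## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 3.1

We prove five lemmas, then the upper bound, and then the lower bound. Throughout, $R=R_\theta(N,c)$ and $\eta=R-1$. The first lemma is the cyclic assignment of Baek et al.

**Lemma A.1.** *Let $k:[0,1]\to\{0,\dots,N\}$ be a step function with $\mathbb E\,k(S)\le Nc$. Some feasible profile has load $k$ and gives each firm mass $\mathbb E\,k(S)/N$.*

*Proof.* Split each interval on which $k$ equals a constant $m$ into $N$ intervals of equal mass. Assign the $j$th to firms $j,\dots,j+m-1$ modulo $N$. ∎

**Lemma A.2.** *For $s\in(0,1]$ and $n\in\{0,\dots,N\}$,*
$$(N-n)\,U_{n+1}(s)\ \ge\ Ns\Big(1-\frac{w_n(s)}{w_N(s)}\Big).$$

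*Proof.* Both sides vanish at $n=N$. Under CORR, equality holds at $n=0$, and the right side is zero for $n\ge1$.

Under INDEP, take $n<N$. By continuity we may assume $s<1$. Let $q=1-s=e^{-2t}$, and let $\langle a,b\rangle$ be the average of $q^a,q^{a+1},\dots,q^b$. Then
$$U_{n+1}=s\langle0,n\rangle,\qquad w_N=Ns\langle0,N-1\rangle,\qquad w_N-w_n=(N-n)s\langle n,N-1\rangle .$$
So the claim is $\langle0,n\rangle\langle0,N-1\rangle\ge\langle n,N-1\rangle$. We have $\langle a,b\rangle=q^{(a+b)/2}G_{b-a+1}$, where $G_j=\sinh(jt)/(j\sinh t)$. The powers of $q$ cancel, leaving $G_{n+1}G_N\ge G_{N-n}$. This holds because $G_j$ is increasing in $j$ and $G_1=1$. ∎

For a random profile $\sigma$ and $s>0$, define
$$x(s)=\frac{\mathbb E_\sigma w_{M(s)}(s)}{w_N(s)}\in[0,1],\qquad V(s)=x(s)\,w_N(s)+(1-x(s))\,Ns .$$
Write $W=\mathrm{SW}(\sigma)=\mathbb E[x(S)w_N(S)]$.

**Lemma A.3.** *There is $y>0$ such that $Z:=cy+\mathbb E(V(S)-y)_+\le W+\mathrm{Reg}(\sigma)$.*

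*Proof.* Choose $y$ with $\Pr(V>y)\le c\le\Pr(V\ge y)$. Since $V>0$ and $c<1$, we have $y>0$. As $\mathcal D$ is atomless, there is a set $T$ of mass $c$ with $\{V>y\}\subseteq T\subseteq\{V\ge y\}$. Then $\mathbb E[V;T]=Z$.

Suppose each firm in turn deviates alone to $T$. At a score in $T$ with load $n$, the $N$ deviation payoffs sum to $w_n+(N-n)U_{n+1}$. By Lemma A.2, the expectation of this sum under $\sigma$ is at least $V(s)$. So the expected deviation utilities sum to at least $Z$.

The set $T$ can be approximated in $\mathcal D$-measure by feasible strategies, and the payoff per applicant is at most 1. Hence these utilities sum to at most $W+\mathrm{Reg}(\sigma)$. ∎

The next two lemmas solve the three-score problem under INDEP.

**Lemma A.4.** *Under INDEP, if $k,s>0$, $t\ge1$, $tk\le N$ and $ts\le1/N$, then $w_{tk}(ts)\ge t\,w_k(s)$.*

*Proof.* The function $t\mapsto w_{tk}(ts)/t$ is continuous and piecewise smooth. It therefore suffices to show that $k\,\partial_kw+s\,\partial_sw\ge w$ when $s\le1/N$ and $j<k<j+1$, for each integer $0\le j\le N-1$. Both sides are affine in $k$ on this interval. With $q=1-s$, the inequalities at its endpoints are
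$$js(q^j+q^{j-1})\ge w_j(s),\qquad 2(j+1)sq^j\ge w_{j+1}(s).$$
Convexity of $i\mapsto q^i$ gives $w_m(s)\le ms(1+q^{m-1})/2$ for $m\ge1$. The first inequality is trivial for $j=0$, and otherwise follows from $2q^j+q^{j-1}\ge1$. The second follows from $3q^j\ge1$. Both conditions hold because $q^j\ge(1-1/N)^{N-1}>1/e>1/3$. ∎

For $y\in(0,1)$, define
$$s_0=y/N,\qquad s_1=w_N^{-1}(y),\qquad B(b)=b+(c-b)y .\tag{2}$$
Since $w_N(s_0)<Ns_0=y$, we have $s_0<s_1<1$.

**Lemma A.5.** *Under INDEP, let $y\in(0,1)$ and $b\in[0,c]$. If $k_0,k_1,k_2\in[0,N]$ satisfy $(1-c)k_0+(c-b)k_1+bk_2\le Nc$, then*
$$P:=(1-c)\,w_{k_0}(s_0)+(c-b)\,w_{k_1}(s_1)+b\,w_{k_2}(1)\ \le\ R\,B(b).$$

*Proof.* We may assume that $(k_0,k_1,k_2)$ maximizes $P$ under the constraint.

**Case 1: $(N-1)s_1\le\eta$.** For all $k\in[0,N]$, (F1) and $w_k(1)=\min\{k,1\}$ give
$$w_k(s_0)-s_0k\le0,\qquad w_k(s_1)-s_0k\le Ns_1-y,\qquad w_k(1)-s_0k\le1-s_0 .$$
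We add these with weights $1-c$, $c-b$ and $b$, and use the constraint. This gives
$$P\le(c-b)Ns_1+b\,(1+(N-1)s_0).$$
For every $s$, we have $(1-s)^{N-1}(1+(N-1)s)\le(1-s^2)^{N-1}\le1$, which implies $Ns\le w_N(s)(1+(N-1)s)$. Hence $Ns_1\le Ry$. Also $1+(N-1)s_0\le R$. So $P\le RB(b)$.

**Case 2: $(N-1)s_1>\eta$.** We first show that $k_0\le\kappa$. Otherwise $\kappa<N$ and $(1-c)k_0>(N-1)c$, so $(c-b)k_1+bk_2<c$. Then one of the two upper groups has positive mass and load below 1. Moving capacity to it from the bottom group gains at rate at least $s_1$ and loses at rate at most $s_0$. This contradicts maximality.

Let $b'=(1-c)k_0/(N-1)\le p$ and $\mu=\eta(1-y)/(N-1)$. Then $\mu\le s_1(1-y)\le s_1(1-s_1)^{N-1}$, which is the smallest slope of $k\mapsto w_k(s_1)$ on $[0,N]$. Therefore
$$w_{k_1}(s_1)\le y-\mu(N-k_1),\qquad w_{k_2}(1)\le1-\mu(1-k_2).$$
The constraint says that $(c-b)(N-k_1)+b(1-k_2)\ge(N-1)(b'-b)$. Since $B(b')-B(b)=(1-y)(b'-b)$, we get
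$$P\le(1-c)w_{k_0}(s_0)+B(b)-\eta\,\big(B(b')-B(b)\big)=RB(b)+(1-c)w_{k_0}(s_0)-\eta B(b').$$

It remains to show that $(1-c)w_{k_0}(s_0)\le\eta B(b')$. This is clear if $k_0=0$. Otherwise let $t=\min\{\kappa/k_0,1/y\}\ge1$. Then $0<tb'+(c-tb')ty\le tB(b')$, so Lemma A.4 gives
$$\frac{(1-c)\,w_{k_0}(y/N)}{B(b')}\le\frac{(1-c)\,w_{tk_0}(ty/N)}{tb'+(c-tb')\,ty}.$$
If $tk_0=\kappa$, then $tb'=p$, and the right side is the fraction in (1) evaluated at $ty$. If $ty=1$, the right side is at most $(1-c)w_\kappa(1/N)/c$, which is that fraction evaluated at 1. In both cases it is at most $\eta$. ∎

**Proof of Theorem 3.1, part 1.** Take $y$ and $Z$ from Lemma A.3. Let $M^*$ be the load of an arbitrary feasible profile, so $\mathbb E M^*\le Nc$, and let $W^*$ be its welfare. It suffices to find $a_1,a_2\ge0$ with
$$W^*\le a_1W+a_2Z,\qquad a_1+a_2\le R .\tag{3}$$

**Case 1: $\theta=\mathrm{CORR}$, or $y\ge1$.** We choose an affine function $\ell$ that dominates $k\mapsto w_k(1/N)$ on $[0,N]$. If $\kappa=N$, let $\ell$ be the constant $w_N(1/N)$. Otherwise let $\ell$ agree with $w_k(1/N)$ at $k=\lfloor\kappa\rfloor$ and $k=\lfloor\kappa\rfloor+1$. In both cases $\ell$ is nondecreasing, $0\le\ell(0)\le\ell(1)\le1$, and $\ell\big(\frac{(N-1)c}{1-c}\big)=w_\kappa(1/N)$.

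We claim that for all $s>0$ and $k\in\{0,\dots,N\}$,
$$w_k(s)\le(1-\ell(1))\,x(s)w_N(s)+\ell(k)\max\{V(s),y\}.\tag{4}$$
This is trivial for $k=0$, so let $k\ge1$. If $s\le1/N$ and $y\ge1$, then $w_k(s)\le\ell(k)\le\ell(k)y$. Otherwise $s>1/N$ or $\theta=\mathrm{CORR}$, and we have
$$w_k(s)\le Ns\,w_k(1/N)\le\ell(k)\,Ns,\qquad w_k(s)\le w_N(s)\le(1-\ell(1)+\ell(k))\,w_N(s).$$
The first bound uses (F2), or linearity in $s$ under CORR. Averaging the two bounds with weights $1-x(s)$ and $x(s)$ proves (4).

Now $\ell(k)\max\{V,y\}\le\ell(k)y+\ell(N)(V-y)_+$. Also $c\,\ell(N)\le\ell(Nc)$, because $\ell(0)\ge0$. Setting $k=M^*(s)$ in (4) and integrating gives
$$W^*\le(1-\ell(1))\,W+\frac{\ell(Nc)}{c}\,Z .$$
Since $\ell$ is affine, the two coefficients sum to
$$1+\frac{\ell(Nc)-c\,\ell(1)}{c}=1+\frac{1-c}{c}\,\ell\Big(\frac{(N-1)c}{1-c}\Big)=1+\frac{1-c}{c}\,w_\kappa(1/N)\le R .$$

**Case 2: $\theta=\mathrm{INDEP}$ and $y<1$.** We use the notation (2). For $\mu\ge0$, let $\Phi_\mu(s)=\max_{k\in\{0,\dots,N\}}(w_k(s)-\mu k)$, and define
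$$\Psi(\mu,b)=\mu Nc+(1-c)\Phi_\mu(s_0)+(c-b)\Phi_\mu(s_1)+b\,\Phi_\mu(1)-RB(b).$$
By linear programming duality, the minimum over $\mu\ge0$ of the first four terms equals the maximum of $P$ in Lemma A.5. We may restrict to $\mu\le1$, since $\Phi_\mu=0$ for $\mu\ge1$. Thus $\min_{\mu\in[0,1]}\Psi(\mu,b)\le0$ for every $b\in[0,c]$.

The function $\Psi$ is continuous, convex in $\mu$ and affine in $b$. By the minimax theorem, a single $\mu$ satisfies $\Psi(\mu,b)\le0$ for all $b\in[0,c]$. Fix this $\mu$, and write
$$\Phi=\Phi_\mu,\qquad\Delta(s)=\Phi(s)-\Phi(s_0),\qquad\beta=\frac{\Phi(s_0)+\mu Nc}{cy},\qquad\omega=\frac{w_N(s_0)}{y}\in(0,1).$$
The inequalities at $b=0$ and $b=c$ become
$$\Delta(s_1)\le(R-\beta)y,\qquad\Delta(1)\le R-\beta y .\tag{5}$$
The function $\Delta$ is nondecreasing, so $\beta\le R$. Since $\Phi\ge0$, we have $\beta y\ge\Phi(s_0)+\mu N\ge w_N(s_0)$, so $\beta\ge\omega$. By (F3), $\Delta(s)$ is a convex function of $w:=w_N(s)$.

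We claim that for all $s$ and all $x\in[0,1]$,
$$\Delta(s)\le H(x):=(R-\beta)\,xw+\beta\,\big(xw+(1-x)Ns-y\big)_+ .\tag{6}$$
For $s\le s_0$, this holds because $\Delta(s)\le0$. For $s>s_0$, (F2) gives the case $x=0$:
$$\Delta(s)\le\max_k\big(w_k(s)-w_k(s_0)\big)\le w_N(s_0)\frac{s-s_0}{s_0}=\omega(Ns-y)\le H(0).$$

If $s\ge s_1$, then $Ns\ge w\ge y$, so $H$ is affine in $x$. It remains to check that $\Delta(s)\le H(1)=Rw-\beta y$. This holds at $w=y$ and $w=1$ by (5), and in between by convexity.

If $s_0<s<s_1$, then $w<y<Ns$, so $y=x^*w+(1-x^*)Ns$ for some $x^*\in(0,1)$. The function $H$ is affine on $[0,x^*]$ and nondecreasing on $[x^*,1]$, so it remains to check $x=x^*$. By (F2), $w\le\omega Ns$. Hence $\omega y\ge\omega x^*w+(1-x^*)w$, that is, $w-\omega y\le(1-\omega)x^*w$. Convexity between $w_N(s_0)=\omega y$ and $w_N(s_1)=y$, together with (5), gives
$$\Delta(s)\le\frac{w-\omega y}{y-\omega y}\,(R-\beta)y\le(R-\beta)x^*w=H(x^*).$$

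This proves (6). Applying it with $x=x(s)$ and integrating,
$$W^*\le\mu Nc+\mathbb E\,\Phi(S)=\beta cy+\mathbb E\,\Delta(S)\le(R-\beta)W+\beta Z ,$$
which is (3). ∎

**Proof of Theorem 3.1, part 2.** Fix $y\in(0,1)$, and define $s_0$ and $s_1$ by (2), under either scheme. For small $\delta>0$, let $\mathcal D_\delta$ be the sum of the following masses, each spread uniformly over its interval:

- mass $1-c-2\delta^2$ on $[s_0-2\delta,s_0-\delta]$;
- mass $c-p$ on $[s_1,s_1+\delta]$, and mass $p-\delta^2$ on $[1-\delta,1]$;
- mass $\delta^2$ on each of $[0,s_0-2\delta]$, $[s_0-\delta,s_1]$ and $[s_1,1]$.

The density is positive, and $T=[s_1,1]$ has mass exactly $c$. So $\mathrm{SW}_{\rm naive}=\mathbb E[w_N(S);T]\to B(p)$ as $\delta\to0$.

Consider any profile, and let $b_i=\mathcal D_\delta(A_i\cap[0,s_0-\delta])$. Then $T\setminus A_i$ has mass at least $b_i$. An interview in $T$ yields at least $U_N(s_1)=s_0$, while an interview in $[0,s_0-\delta]$ yields at most $s_0-\delta$. The remaining applicants have mass $\delta^2$. So deviating to $T$ gains firm $i$ at least $\delta b_i-\delta^2$. In a CCE $\sigma$, it follows that $\mathbb E_\sigma b_i\le\delta$ for every $i$, and hence
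$$\mathrm{SW}(\sigma)\le\mathrm{SW}_{\rm naive}+N\delta+\delta^2.\tag{7}$$

Now let the planner give load 1 to the top mass $p$, and load $N$ to the next mass $c-p$. Split the bottom mass $1-c$ into at most two intervals, with loads $\lfloor\kappa\rfloor$ and $\lceil\kappa\rceil$ that average to $\kappa$. The total load is $p+N(c-p)+(1-c)\kappa=Nc$, so Lemma A.1 applies. As $\delta\to0$, the resulting welfare tends to $B(p)+(1-c)w_\kappa(y/N)$.

Therefore, uniformly over CCE, $\mathrm{SW}_{\max}/\mathrm{SW}(\sigma)\ge1+(1-c)w_\kappa(y/N)/B(p)-o(1)$. The fraction in (1) is continuous on $[0,1]$, so choosing $y$ and then $\delta$ proves the claim. Pure equilibria exist (see Appendix A.3), so $\sup_{\mathcal D}\mathrm{PoA}=R$. ∎

### A.2 Proof of Proposition 3.2

For part 1, (F1) gives $(1-c)w_\kappa(y/N)\le(1-1/N)py$, and $py\le p+(c-p)y$. If $Nc>1$, then $\kappa>1$ and the first inequality is strict for $y>0$. If $Nc\le1$, then $\kappa\le1$ and $p=c$, and both are equalities at $y=1$.

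For part 2, $w_\kappa(y/N)=\min\{\kappa,1\}\,y/N$. The fraction in (1) is then increasing in $y$, and its value at $y=1$ gives the formula.

For part 3, the denominator of $c_N$ is positive and less than $(2-1/N)\omega_N$, so $c_N>1/2$. If $p=c$, the maximum in (1) is clearly at $y=1$. Otherwise $\kappa=N$ and $p=N(1-c)/(N-1)$. The function $g(y)=w_N(y/N)$ is concave, with $g(1)=\omega_N$ and $g'(1)=(1-\omega_N)N/(N-1)$. The condition $c\le c_N$ rearranges to $c\,g'(1)\ge(c-p)g(1)$. Hence
$$g(y)\le g(1)-g'(1)(1-y)\le g(1)\,\frac{p+(c-p)y}{c},$$
and the maximum is again at $y=1$. ∎

### A.3 Proof of Theorem 4.1

We first record two facts about pure equilibria. They are versions of Theorem 3.1 and Proposition 3.1 of Baek et al., and we include the short arguments.

**Cutoffs.** In an NE, the payoff to firm $i$ from interviewing $s$ is $U_{M(s)}(s)$ on $A_i$ and $U_{M(s)+1}(s)$ off $A_i$. This payoff is positive for $s>0$. By approximation, $A_i$ maximizes its integral over all measurable sets of mass at most $c$. So $\mathcal D(A_i)=c$, and there is a cutoff $\lambda_i>0$ such that, almost everywhere,
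$$U_{M(s)}(s)\ge\lambda_i\ \text{ on }A_i,\qquad U_{M(s)+1}(s)\le\lambda_i\ \text{ off }A_i .\tag{8}$$
Let $\lambda=\min_i\lambda_i$. By (8), $M(s)=0$ implies $s\le\lambda$, and $M(s)\ge1$ implies $s\ge\lambda$. So the set of interviewed scores is $[\lambda,1]$, up to a null set.

**Equal-utility equilibrium.** By continuity, some $\lambda\in(0,1)$ satisfies
$$\sum_{m=1}^N\Pr(U_m(S)>\lambda)=Nc .\tag{9}$$
Implement the load $M(s)=\#\{1\le m\le N:U_m(s)>\lambda\}$ by Lemma A.1. Every firm has mass $c$ and satisfies (8) with $\lambda_i=\lambda$, so this profile is an NE.

**Step 1: small total capacity.** Each interview after the first adds at most $s(1-s)\le1/4$ to the hiring probability. So for $\mu\ge1/4$, we have $w_k(s)\le\mu k+(s-\mu)_+$, and
$$\mathrm{SW}_{\max}\le\mu Nc+\mathbb E(S-\mu)_+ .\tag{10}$$

Take any NE. If $\lambda\ge1/2$, then $M\le1$ almost everywhere, because $U_n(s)<1/2$ for $n\ge2$ and $s<1$. So $Nc=\Pr(S\ge\lambda)\le h$, and welfare equals the right side of (10) at $\mu=\lambda$. The equilibrium is optimal.

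If $\lambda<1/2$, then $Nc\ge\Pr(S\ge\lambda)>h$ and $\mathrm{SW}\ge h/2+\mathbb E(S-1/2)_+$. Taking $\mu=1/2$ in (10) gives $\mathrm{SW}_{\max}\le\mathrm{SW}+(Nc-h)/2\le(Nc/h)\,\mathrm{SW}$. Hence $\mathrm{PoA}\le\max\{1,Nc/h\}$.

**Step 2: small $\zeta=(1-c)/(Nc)$.** For a CCE, Lemma A.3 gives
$$W\ge Z\ge c\,\mathbb EV=cW+Nc\,\mathbb E[(1-x(S))S].$$
So $\mathbb E[(1-x(S))S]\le\zeta W\le\zeta$. It follows that $W\ge\mathbb E[x(S)S]\ge\mathbb ES-\zeta$, and that
$$\mathrm{SW}_{\max}-W\le\mathbb E[(1-x(S))w_N(S)]\le\Pr(S\le\sqrt\zeta)+\sqrt\zeta .$$
Thus $\mathrm{SW}_{\max}/W\to1$ as $\zeta\to0$. Together with Step 1, this proves sufficiency in part 2.

**Step 3: CCE with small $Nc$.** Let $d=\sqrt{Nc}<1$, and let $J=[s_d,1]$ have mass $d\ge c$. Since $(V-y)_+\ge(c/d)\mathbf 1_J(V-y)$, Lemma A.3 gives $W\ge(c/d)\,\mathbb E[V;J]$ for a CCE. Also $x(s)\le\mathbb E_\sigma M(s)$, so $\mathbb E\,x(S)\le d^2$. Therefore
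$$W\ge(c/d)\,Ns_d\,(d-d^2)=Nc\,s_d(1-d).$$
We have $\mathrm{SW}_{\max}\le Nc$, and $s_d\to1$ as $d\to0$. Together with Step 2, this proves part 3.

**Step 4: necessity.** Suppose that along a subsequence, $Nc\ge h+\delta$ and $(1-c)/(Nc)\ge\delta$ for some $\delta>0$. Then $Nc\le1/\delta$ and $1-c\ge\delta h$. Pass to a further subsequence on which the level $\lambda$ in (9) converges to some $\lambda^*$.

If $\lambda^*\ge1/2$, the terms of (9) with $m\ge3$ eventually vanish and the term with $m=2$ tends to zero. Then $\limsup Nc\le h$, a contradiction. If $\lambda^*=0$, each fixed term of (9) tends to 1. Along a further subsequence, either $N$ is constant and $c\to1$, or $N\to\infty$ and $Nc\to\infty$. Both are contradictions. So $0<\lambda^*<1/2$.

Since $U_2(1)=1/2$, we can fix closed intervals $J\subseteq[1-\lambda^*/4,1]$ and $J'\subseteq[\lambda^*/2,3\lambda^*/4]$ of equal mass $\nu>0$, with $\min_JU_2>\lambda^*$. Eventually, the equal-utility equilibrium has $M\ge2$ on $J$ and $M=0$ on $J'$. Lower the load by one on $J$ and raise it by one on $J'$, which is feasible by Lemma A.1.

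The loss per applicant on $J$ is at most $1-s\le\lambda^*/4$, and the gain per applicant on $J'$ is at least $\lambda^*/2$. Welfare is at most 1, so $\mathrm{PoA}\ge1+\nu\lambda^*/4$. This proves necessity in part 2. Applied to a constant sequence, it shows that $\mathrm{PoA}>1$ when $Nc>h$, which completes part 1. ∎

### A.4 Proof of Theorem 4.2

We begin with a lemma for the independent scheme. For real $r>0$, let
$$m_r(s)=\#\{m\ge1:U_m(s)>1/r\},\qquad Q(r)=\mathbb E\big[(1-S)^{m_r(S)}\big].$$
Here $m$ ranges over all positive integers. Since $U_m\le1/m$, we have $m_r<r$.

**Lemma A.6.** *Under INDEP and the hypothesis of Theorem 4.2, $rQ(r)\to\varphi_0\pi^2/6$ as $r\to\infty$.*

*Proof.* Substituting $s=a/r$ gives
$$rQ(r)=\int_0^r(1-a/r)^{m_r(a/r)}\,\varphi(a/r)\,da .$$
Fix $a>0$. If $m/r\to t>0$, then $rU_m(a/r)\to(1-e^{-at})/t$, which decreases strictly in $t$ from $a$ to 0. Hence $m_r(a/r)/r\to u(a)$, where $u(a)=0$ for $a\le1$, and $u(a)$ is the positive root of $u=1-e^{-au}$ for $a>1$. The integrand therefore tends to $\varphi_0e^{-au(a)}=\varphi_0(1-u(a))$.

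For $4\le a\le r$, the integer $m=\lceil r/2\rceil$ satisfies $m\le5r/6$ and $w_m(a/r)\ge1-e^{-2}>5/6$. So $m_r(a/r)\ge r/2$, and the first factor of the integrand is at most $e^{-a/2}$. Choose $\varepsilon>0$ such that $\varphi$ is bounded on $(0,\varepsilon]$. For large $r$, the range $a>\varepsilon r$ contributes at most $re^{-\varepsilon r/2}$. Dominated convergence applies on the remaining range.

Finally, the inverse of $u$ on $(0,1)$ is $v\mapsto-\ln(1-v)/v$. By Fubini's theorem,
$$\int_0^\infty(1-u(a))\,da=\int_0^1\frac{-\ln(1-v)}{v}\,dv=\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}{6}.\qquad∎$$

**Proof of part 1.** The function $g(z)=\mathbb E\min\{1,S/z\}$ is continuous and decreases strictly from 1 to 0 on $(0,\infty)$, so $\gamma$ is well defined.

In any NE, (8) gives $M(s)\le\min\{N,s/\lambda\}$. Hence $c\le g(N\lambda)$, that is, $N\lambda\le\gamma$. In the equal-utility equilibrium we also have $M(s)\ge\min\{N,s/\lambda\}-1$. There $g(N\lambda)\le c+1/N$, so $N\lambda\to\gamma$.

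Once $Nc\ge1$, we have $\mathrm{SW}_{\max}=\mathbb ES$. An equilibrium falls short of this by $\int_0^\lambda s\varphi(s)\,ds=(1+o(1))\varphi_0\lambda^2/2$. So the largest shortfall is $(1+o(1))\varphi_0\gamma^2/(2N^2)$, which gives the claim. ∎

**Proof of part 2.** Let $\rho=Nc$ and $m^*=\lceil\rho\rceil$. Take any NE, and order the firms so that $\lambda_1\le\dots\le\lambda_N$. Since $\mathbb EM=\rho$, a positive mass of applicants has $M\ge m^*$. Each of them is interviewed by a firm of index at least $m^*$, so (8) gives $\lambda_{m^*}\le1/m^*\le1/\rho$.

If $M(s)<m^*$, then one of the firms $1,\dots,m^*$ does not interview $s$, so $U_{M(s)+1}(s)\le1/\rho$ by (8). If $M(s)\ge m^*$, the same inequality follows from $U_m\le1/m$. Thus $M\ge m_\rho$ almost everywhere, and every NE satisfies $1-\mathrm{SW}\le Q(\rho)$.

Next consider the equal-utility equilibrium, where we have just shown that $\lambda\rho\le1$. We claim that $\lambda\rho\to1$. Otherwise, for some $\varepsilon>0$ with $(1+2\varepsilon)c<1$, we have $1/\lambda\ge(1+2\varepsilon)\rho$ along a subsequence. Let $m=\lfloor(1+\varepsilon)\rho\rfloor\le N$. For each fixed $s>0$, eventually $U_m(s)=(1-o(1))/m>\lambda$, so $M(s)\ge m$. Fatou's lemma gives $\liminf\mathbb EM/\rho\ge1+\varepsilon$, a contradiction.

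In particular, $1/\lambda<N$ for large $N$. Then $M=m_{1/\lambda}$ and $1-\mathrm{SW}=Q(1/\lambda)$. By Lemma A.6, the two estimates give
$$N(1-\mathrm{SW}_{\rm NE})\to\frac{\varphi_0\pi^2}{6c}.$$

For the planner, $1-\mathrm{SW}_{\max}\ge\mathbb E(1-S)^N=(1+o(1))\varphi_0/N$. Give load $N$ to the bottom mass $c/2$, and load $\lfloor Nc/2\rfloor$ to everyone else. This is feasible by Lemma A.1, and attains the bound up to an exponentially small term. So $N(1-\mathrm{SW}_{\max})\to\varphi_0$. Subtracting the two limits and using $\mathrm{SW}_{\rm NE}\to1$ completes the proof. ∎

### A.5 Proof of Proposition 5.1

Let $T$ be the top mass $c$. Since $V\ge w_N$, Lemma A.3 shows that every equilibrium satisfies $W\ge Z\ge\mathbb E[V;T]\ge\mathrm{SW}_{\rm naive}$. Together with (7), this shows that the infimum is 1.

Let $d=\min\{Nc,1\}$. Any profile interviews a set of mass at most $d$, so its welfare is at most the integral of $w_N$ over the top mass $d$. Since $w_N$ is increasing, this is at most $(d/c)\,\mathrm{SW}_{\rm naive}$.

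For tightness, let $\mathcal D([1-\varepsilon,1])\ge1-\varepsilon$, where $\varepsilon<1/2$. By Step 1 of Appendix A.3, every NE interviews a set of mass at least $\min\{Nc,h\}\ge d-\varepsilon$. Its welfare is therefore at least $(1-\varepsilon)(d-2\varepsilon)$, while $\mathrm{SW}_{\rm naive}\le c$. Letting $\varepsilon\to0$ shows that the supremum is $d/c=\min\{N,1/c\}$. ∎
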